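# Structure-Agnostic Minimax Risk of Propensity-Based Interventions Without Positivity, and a Near-Optimal Interpolation Toward a Target Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately an intervention defined through the propensity score can be evaluated when positivity is not assumed. The setting is an ignorable point exposure with finitely many arms and a bounded outcome. The analyst holds black-box estimates of the propensity score and the outcome regression, with Hellinger error $\varepsilon$ and prediction error $\eta$, and risk is measured in the worst case over such estimates. For every measurable policy we characterize the minimax risk up to absolute constants, which do not depend on the number of arms. This gives a necessary and sufficient condition for root-$n$ estimation from $n^{-1/4}$ nuisance rates. We then show that a closed-form path from the organic law to a target policy is essentially complete. For any policy and tolerance $\kappa$, some member of the path is, up to $\kappa$, at least as close to the target at every propensity vector, and its risk is at most $C\kappa^{-7/2}$ times larger. Finally, we compare the cost-penalized I-projection, its pushforward and its marginal-penalized variants. In the infinite-cost limit, the last of these exhibit a phase transition.

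## Introduction

The mean outcome after a hard intervention is identified only if the assigned treatment can occur at every covariate profile. When this positivity condition is doubtful, analysts often replace the intervention with one that transforms the propensity score.

The leading example is the *incremental propensity score intervention* (IPI), which multiplies the odds of treatment by a constant (Kennedy 2019). Other proposals include exponential tilts (Díaz and Hejazi 2020), multiplicative shifts (Wen, Marcus, and Young 2023), smooth shifts toward a chosen arm (McClean et al. 2024) and geodesic paths (Schindl and Wasserman 2025). De Aguas (2025) obtains multi-arm policies as the marginals of a *cost-penalized I-projection* (CPIP) of the propensity score and a target policy. That work leaves open how these marginals compare with a pushforward construction and with marginal-penalized optimal transport.

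This literature proceeds one policy at a time. It derives an influence function and states nuisance rates that suffice for root-$n$ inference. Lower bounds are scarcer. Schindl, Shen, and Kennedy (2024) obtain them for exponential tilts of a continuous exposure, as a function of the tilt. For a fixed target policy in bandit models, minimax rates and the role of truncated weights are studied by Wang, Agarwal, and Dudík (2017) and Ma et al. (2022).

The *structure-agnostic* model of Balakrishnan, Kennedy, and Wasserman (2023) assumes only that the nuisance estimates have given errors. In it, Jin and Syrgkanis (2024, 2025) prove that first-order debiasing is optimal for treatment effects and for a broad class of smooth functionals. Those results rely on overlap and differentiability. Without them, the influence function may have unbounded variance or may not exist.

### Motivation and Contribution

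An analyst who wants to move practice toward a target faces two questions. How accurately can a given compromise policy be evaluated? Which compromise is best? We answer both in the structure-agnostic model, for finitely many arms and bounded outcomes, with no positivity assumption.

1. Theorem 1 gives the minimax risk of every policy up to absolute constants, and an estimator that attains it.
2. Theorem 2 characterizes the policies that admit the usual $n^{-1/4}$ guarantee.
3. Theorems 3 and 4 show that one explicit path is near-optimal among all policies, up to an additive tolerance in distance and a constant factor in risk.
4. Theorem 5 carries out the comparison left open by de Aguas (2025), in terms of this risk.

Several tools are borrowed. The lower bounds randomize the nuisances over small cells, as in Robins et al. (2009) and the structure-agnostic papers above. Matching a modulus by an affine estimator through convex duality goes back to Donoho and Liu (1991); see also Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The harmonic weights in our path resemble those used by Metelli, Russo, and Restelli (2021) to stabilize importance sampling. To our knowledge, the policy-wise characterization and the completeness theorem are new.

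## Preliminaries

### Propensity-Based Policies

We observe $n$ i.i.d. copies of $(W,A,Y)$, with exposure $A\in\mathcal A=\{1,\dots,K\}$, $K\ge2$, and potential outcomes $Y^a\in[0,1]$. We assume consistency and ignorability given $W$. Since no structure is placed on the covariates, we take $W\in[0,1]$ with an arbitrary law. The upper bounds hold on any covariate space.

Let $\Delta$ be the probability simplex on $\mathcal A$. Write $\pi(w)\in\Delta$ for the propensity vector and $Q_a(w)=\mathbb E[Y^a\mid W=w]$. A *policy* is any Borel map $q:\Delta\to\Delta$. Its mean outcome is

$$\mu_q=\mathbb E\sum_{a}q_a(\pi(W))\,Q_a(W). \tag{1}$$

The policy is *support-preserving* if $q_a(p)=0$ whenever $p_a=0$. For $B\subseteq\mathcal A$, put $p_B=\sum_{a\in B}p_a$ and $q_B=\sum_{a\in B}q_a$. We also use

$$h^2(p,p')=\sum_a\big(\sqrt{p_a}-\sqrt{p'_a}\big)^2,\qquad \|d\|_p^2=\sum_ap_ad_a^2,\qquad \mathrm{TV}(p,p')=\tfrac12|p-p'|_1 .$$

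### Black-Box Nuisance Estimates

The analyst has *pilots* $\hat\pi(w)\in\Delta$ and $\hat Q(w)\in[0,1]^K$, trained on independent data and treated as fixed. For $\varepsilon,\eta\in(0,1]$, let $\mathcal P(\hat\pi,\hat Q)$ contain all distributions with

$$\mathbb E\,h^2\big(\pi(W),\hat\pi(W)\big)\le\varepsilon^2,\qquad \mathbb E\,\big\|Q(W)-\hat Q(W)\big\|_{\pi(W)}^2\le\eta^2. \tag{2}$$

The first error is at most the excess log loss of $\hat\pi$. The second is the excess squared loss of $\hat Q$ on the observed data, so it does not control $\hat Q$ on arms that are never taken. The minimax risk is

$$\mathfrak M_q(n,\varepsilon,\eta)=\sup_{\hat\pi,\hat Q}\ \inf_{\hat\mu}\ \sup_{P\in\mathcal P(\hat\pi,\hat Q)}\mathbb E_P|\hat\mu-\mu_q|. \tag{3}$$

## Minimax Risk of an Arbitrary Policy

### Four Moduli

Below, $d$ ranges over $[-1,1]^K$, and $(\Pi,D)$ over finitely supported random elements of $\Delta\times[-1,1]^K$. Define

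$$
\begin{aligned}
L(t)&=\sup\big\{|q(p)-q(p')|_1:\ h(p,p')\le t\big\},\\
S(t)&=\sup\big\{\textstyle\sum_aq_a(p)d_a:\ \|d\|_p\le t\big\},\\
J(\varepsilon)&=\sup\big\{|\mathbb E q(\Pi)-q(\mathbb E\Pi)|_1:\ \mathbb E h^2(\Pi,\mathbb E\Pi)\le\varepsilon^2\big\},\\
X(\varepsilon,\eta)&=\sup\big\{\mathbb E\textstyle\sum_aq_a(\Pi)D_a:\ \mathbb E h^2(\Pi,\mathbb E\Pi)\le\varepsilon^2,\ \mathbb E\|D\|_\Pi^2\le\eta^2,\ \mathbb E[\Pi_aD_a]=0\ \forall a\big\}.
\end{aligned}
$$

The first two describe sampling noise. $L$ measures sensitivity to the propensity score, and $S$ measures reliance on rarely observed arms. The last two describe heterogeneity that the pilots miss. $J$ is the change in the policy when that heterogeneity is averaged out, and $X$ is the confounding bias it can conceal. Set

$$\Psi_q=n^{-1/2}+L(\varepsilon\wedge n^{-1/2})+S(\eta\wedge n^{-1/2})+J(\varepsilon)+X(\varepsilon,\eta). \tag{4}$$

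**Theorem 1.** *Let:*

1. *$q$ be any policy on $K\ge2$ arms,*
2. *$n\ge1$ and $\varepsilon,\eta\in(0,1]$.*

*Then, for absolute constants $0<c<C$,*
$$c\,\Psi_q\le\mathfrak M_q(n,\varepsilon,\eta)\le C\,\Psi_q .$$
*The upper bound also holds for the root mean squared error.*

The proof is in technical appendices A1–A3. The policy need not be continuous, and its weights $q_a(p)/p_a$ need not be bounded.

### Estimation and Inference

For a pilot value $(\hat p,\hat Q)$, let $\omega(p)=1+h^2(p,\hat p)/\varepsilon^2$. Choose $\alpha,\beta\in\mathbb R^K$ such that, for all $p$ and $d$,

$$
\begin{aligned}
\Big|\sum_ap_a\alpha_a-\sum_aq_a(p)\hat Q_a\Big|&\le r\,\omega(p),\\
\Big|\sum_a\big(p_a\beta_a-q_a(p)\big)d_a\Big|&\le r\big(\omega(p)+\|d\|_p^2/\eta^2\big),\\
\sum_ap_a(\alpha_a^2+\beta_a^2)&\le n r^2\omega(p).
\end{aligned}\tag{5}
$$

These constraints are convex in $(\alpha,\beta)$, and they are feasible at every pilot value with $r=C\Psi_q$. Solving them at $(\hat\pi(W_i),\hat Q(W_i))$ gives

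$$\hat\mu=\frac1n\sum_{i=1}^n\Big\{\alpha_{A_i}(W_i)+\beta_{A_i}(W_i)\big(Y_i-\hat Q_{A_i}(W_i)\big)\Big\}. \tag{6}$$

Under (2), the bias of $\hat\mu$ is at most $5r$ and its standard deviation is at most $2r$. Hence $\hat\mu\pm(5+2/\sqrt\tau)\,r$ covers $\mu_q$ with probability at least $1-\tau$ at every sample size.

### Policies with the Standard Guarantee

**Theorem 2.** *Let $K$ and $q$ be fixed. Then the following are equivalent:*

1. *$\mathfrak M_q(n,n^{-1/4},n^{-1/4})=O(n^{-1/2})$;*
2. *$q$ is support-preserving and $J(\varepsilon)=O(\varepsilon^2)$;*
3. *$\mathfrak M_q\le C_q\,(n^{-1/2}+\varepsilon^2+\varepsilon\eta)$ for all $n,\varepsilon,\eta$.*

*If they hold and $q$ is not the identity, then the bound in item 3 is sharp up to a constant depending on $q$.*

The proof is in technical appendix A5. Item 2 holds for every support-preserving policy that is twice continuously differentiable on the closed simplex.

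The last sentence of the theorem limits robustness to outcome misspecification. When $\eta$ is of order one, the risk is of order $n^{-1/2}+\varepsilon$. De Aguas (2025, appendix A5b) states root-$n$ behavior under a misspecified outcome limit and $o(n^{-1/4})$ propensity error. For a nontrivial policy, no estimator achieves this uniformly over the classes (2).

## Interpolation Toward a Target Policy

### Target-Constrained I-Projection

Fix a target $\nu\in\Delta$. For $R\in[0,\infty)$ define

$$q^R_a(p)=p_a\big(w_a(p)+u(p)\big),\qquad w_a(p)=\frac{R\nu_a}{\nu_a+Rp_a},\qquad u(p)=\sum_b\frac{\nu_b^2}{\nu_b+Rp_b}, \tag{7}$$

where terms with $\nu_a=0$ are zero. Put $q^\infty\equiv\nu$.

The policy draws an arm $b$ from $\nu$ and assigns it with probability $Rp_b/(\nu_b+Rp_b)$. Otherwise it keeps the organic treatment. Thus $q^0$ is the status quo, and $q^R(p)\to\nu$ as $R\to\infty$ whenever $p$ has full support. For a binary exposure and $\nu=(0,1)$, it is the IPI with odds ratio $1+R$.

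This path is a constrained version of the CPIP. Minimize $\mathrm{KL}(\gamma\mid p\otimes\nu)+\mathbb E_\gamma c$ over couplings whose second marginal equals $\nu$, with cost $c(a,b)=\log(1+R/\nu_b)\,\mathbb I(a\ne b)$. The Gibbs formula, applied separately for each $b$, gives
$$\gamma(a,b)=p_a\nu_b\,\frac{\nu_b+R\,\mathbb I(a=b)}{\nu_b+Rp_b},$$
whose first marginal is (7).

For $R\ge1$, let $\psi_R(t)=1\wedge\sqrt R\,t$ and $\sigma=\varepsilon\vee\eta$, and define

$$\Phi_R=n^{-1/2}+\psi_R(\sigma\wedge n^{-1/2})+\psi_R(\varepsilon)\,\psi_R(\sigma). \tag{8}$$

When $n^{-1/2}\le\sigma\le R^{-1/2}$, this is of order $\sqrt{R/n}+R\varepsilon^2+R\varepsilon\eta$.

**Theorem 3.** *Let $\nu$ be any target on $K\ge2$ arms. Then, with absolute constants,*

1. *$\mathfrak M_{q^R}\le C\Phi_R$ for $R\ge1$, and $\mathfrak M_{q^R}\ge c\Phi_R$ for $R\ge8$;*
2. *if $1\le R\le n\wedge\varepsilon^{-2}$ and $\sigma\ge n^{-1/2}$, the upper bound is attained by the one-step estimator that averages*

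$$w_A(Y-Q_A)+uY+\sum_ap_aw_aQ_a+\frac{w_A^2}{R}(Q_A-\bar Q)-\sum_ap_a\frac{w_a^2}{R}(Q_a-\bar Q). \tag{9}$$

*Here $(p,Q)=(\hat\pi(W),\hat Q(W))$ and $\bar Q=\sum_ap_aQ_a$.*

The estimator (9) does not use $\varepsilon$ or $\eta$.

### Completeness of the Path

**Theorem 4.** *Let:*

1. *$q$ be any policy on $K\ge2$ arms,*
2. *$\kappa\in(0,1)$ be a tolerance.*

*Then there is $R\in[0,\infty]$, depending only on $q$ and $\kappa$, such that for every target $\nu$,*
$$\mathrm{TV}\big(q^R(p),\nu\big)\le\mathrm{TV}\big(q(p),\nu\big)+\kappa\quad\text{for all }p\in\Delta,$$
$$\mathfrak M_{q^R}(n,\varepsilon,\eta)\le C\kappa^{-7/2}\,\mathfrak M_q(n,\varepsilon,\eta)\quad\text{for all }n,\varepsilon,\eta,$$
*where $C$ is absolute.*

Theorems 3 and 4 are proved in technical appendices A4 and A6.

Up to these constants, a search over all policies can therefore be replaced by a search over one scalar. With a binary exposure and the target "always treat", the theorem shows that IPIs form such a complete family.

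For non-degenerate targets, the CPIP source marginals need not be complete. Take $\nu=(\tfrac12,\tfrac12)$. Each source marginal shifts the log-odds by a constant, so it is within $1/4$ of $\nu$ only on a log-odds interval of length $2\log3$. The policy $q^R$ is within $1/8$ of $\nu$ on an interval whose length diverges with $R$.

## Comparison of Penalized Projections

Let $c(a,b)\ge0$ be finite costs and let $\delta,\lambda_1,\lambda_2\in[0,\infty)$. For each $p$, let $\gamma$ be the joint law, with marginals $\gamma_1,\gamma_2$, that minimizes

$$\mathrm{KL}(\gamma\mid p\otimes\nu)+\delta\,\mathbb E_\gamma c+\lambda_1\mathrm{KL}(\gamma_1\mid p)+\lambda_2\mathrm{KL}(\gamma_2\mid\nu). \tag{10}$$

The case $\lambda_1=\lambda_2=0$ is the CPIP. Its source marginal is proportional to $r_ap_a$, where $r_a=\sum_b\nu_be^{-\delta c(a,b)}$. Its pushforward is the policy $b\mapsto\sum_ap_a\nu_be^{-\delta c(a,b)}/r_a$.

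**Theorem 5.** *In this setting:*

1. *If $R=\max_ar_a/\min_ar_a\ge2$, the CPIP source marginal has $\mathfrak M_q\asymp\Phi_R$, with absolute constants.*
2. *The pushforward, and the marginal $\gamma_2$ for any penalties, have risk bounded below by a positive constant that does not depend on $n,\varepsilon,\eta$.*
3. *The marginal $\gamma_1$ satisfies the conditions of Theorem 2 for any penalties.*
4. *Suppose that $\nu$ has full support, that $c$ vanishes exactly on the diagonal, and that $\lambda_2>0$. As $\delta\to\infty$, both marginals converge to*
$$q_a(p)\propto p_a^{\theta}\nu_a^{\theta'},\qquad \theta=\frac{1+\lambda_1}{1+\lambda_1+\lambda_2},\quad\theta'=\frac{1+\lambda_2}{1+\lambda_1+\lambda_2}.$$
*For this policy, with constants depending on $K,\nu,\lambda_1,\lambda_2$,*
$$\mathfrak M_q\asymp\begin{cases}n^{-1/2}+\varepsilon^{2\theta}+\varepsilon\eta^{2\theta-1},&1/2<\theta<1,\\ n^{-1/2}+\varepsilon^{2\theta}+(\eta\wedge n^{-1/2})^{2\theta},&0<\theta\le1/2.\end{cases}$$

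The proof is in technical appendix A7.

In item 4, nuisance errors $\varepsilon=\eta=n^{-s}$ with $s\le1/2$ give the rate $n^{-\min(1/2,\,2\theta s)}$. Any positive target penalty therefore destroys the $n^{-1/4}$ guarantee for the limiting policy. A second transition occurs at $\lambda_2=1+\lambda_1$. Beyond it, with $\eta\ge n^{-1/2}$, the risk is at least of order $n^{-\theta}$ however accurately the propensity score is known.

## Conclusions

For finitely many arms and bounded outcomes, four moduli determine the structure-agnostic risk of any propensity-based policy without positivity. They identify the policies that admit standard debiased inference rates, and they separate the constructions derived from the CPIP. They also single out the target-constrained projection (7) as a near-optimal route from current practice to a target.

The risk is a worst case over pilots and concerns a point exposure. Smoothness of the nuisances, or favorable pilots, can permit faster rates. The general estimator (6) requires bounds on the nuisance errors, and we make no claim about its computational cost. The constants, including the power of $\kappa$, have not been optimized.

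## References

- Balakrishnan, S.; Kennedy, E. H.; and Wasserman, L. 2023. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Chizat, L.; Peyré, G.; Schmitzer, B.; and Vialard, F.-X. 2018. Scaling algorithms for unbalanced optimal transport problems. *Mathematics of Computation* 87.
- de Aguas, J. 2025. Interpolated stochastic interventions based on propensity scores, target policies and treatment-specific costs. arXiv:2511.11353.
- Díaz, I.; and Hejazi, N. S. 2020. Causal mediation analysis for stochastic interventions. *JRSS B* 82.
- Donoho, D. L.; and Liu, R. C. 1991. Geometrizing rates of convergence, II and III. *Annals of Statistics* 19.
- Jin, J.; and Syrgkanis, V. 2024. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- Jin, J.; and Syrgkanis, V. 2025. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv preprint.
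- Juditsky, A.; and Nemirovski, A. 2009. Nonparametric estimation by convex programming. *Annals of Statistics* 37.
- Kechris, A. S. 1995. *Classical Descriptive Set Theory*. Springer.
- Kennedy, E. H. 2019. Nonparametric causal effects based on incremental propensity score interventions. *JASA* 114.
- Ma, C.; Zhu, B.; Jiao, J.; and Wainwright, M. J. 2022. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68.
- McClean, A.; et al. 2024. Fair comparisons of causal parameters with many treatments and positivity violations. arXiv:2410.13522.
- Metelli, A. M.; Russo, A.; and Restelli, M. 2021. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS*.
- Polyanskiy, Y.; and Wu, Y. 2019. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- Robins, J.; Tchetgen Tchetgen, E.; Li, L.; and van der Vaart, A. 2009. Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
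- Schindl, K.; Shen, S.; and Kennedy, E. H. 2024. Incremental effects for continuous exposures. arXiv:2409.11967.
- Schindl, K.; and Wasserman, L. 2025. Causal geodesy. arXiv preprint.
- Wang, Y.-X.; Agarwal, A.; and Dudík, M. 2017. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.
- Wen, L.; Marcus, J. L.; and Young, J. G. 2023. Intervention treatment distributions that depend on the observed treatment process and model double robustness in causal survival analysis. *Statistical Methods in Medical Research* 32.

# Technical Appendix

Unless stated otherwise, $\lesssim$ hides absolute constants. We write $e_a$ for the $a$-th unit vector.

## A1 – Elementary facts

The function $h^2$ is jointly convex and satisfies $h^2(p,p')\le|p-p'|_1\le2h(p,p')$. The triangle inequality and convexity give, for any fixed $\hat p$,
$$\mathbb Eh^2(\Pi,\mathbb E\Pi)\le4\,\mathbb Eh^2(\Pi,\hat p). \tag{11}$$
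For nonzero Euclidean vectors $x,y$,
$$|x-y|_2^2=(|x|_2-|y|_2)^2+|x|_2|y|_2\Big|\frac{x}{|x|_2}-\frac y{|y|_2}\Big|_2^2. \tag{12}$$

The moduli are nondecreasing. For $k\ge1$ they satisfy
$$L(kt)\le3kL(t),\quad S(kt)\le kS(t),\quad J(k\varepsilon)\le k^2J(\varepsilon),\quad X(k\varepsilon,k\eta)\le k^2X(\varepsilon,\eta). \tag{13}$$

For $L$, the great-circle arc from $\sqrt p$ to $\sqrt{p'}$ stays in the nonnegative orthant and has length at most $2h(p,p')$. Cut it into $\lceil2k\rceil\le3k$ equal pieces. For $S$, replace $d$ by $d/k$. For $J$ and $X$, replace $(\Pi,D)$ by $(\mathbb E\Pi,0)$ with probability $1-k^{-2}$. This preserves $\mathbb E\Pi$ and divides both the objective and the budgets by $k^2$.

**Lemma 1.** *Let $v:\mathcal X\to\mathbb R^K$ and $g:\mathcal X\to\mathbb R$, and suppose $v(\mathcal X)$ generates $\mathbb R^K$ as a convex cone. Suppose that $\sum_it_ig(x_i)\le0$ for all finite families with $t_i\ge0$ and $\sum_it_iv(x_i)=0$. Then some $\beta\in\mathbb R^K$ satisfies $g\le\langle\beta,v\rangle$ on $\mathcal X$.*

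*Proof.* Let $N(y)=\sup\{\sum_it_ig(x_i):t_i\ge0,\ \sum_it_iv(x_i)=y\}$. This function is superadditive, positively homogeneous and greater than $-\infty$. Since $N(y)+N(-y)\le N(0)=0$, it is finite. By the Hahn–Banach theorem it has a linear majorant. ∎

## A2 – Theorem 1: upper bound

Fix $(\hat p,\hat Q)$. Write $f(p)=\sum_aq_a(p)\hat Q_a\in[0,1]$, $t=n^{-1/2}$ and $\Psi=\Psi_q$. Note that $n\Psi^2\ge1$. We show that (5) is feasible with $r=C\Psi$.

**Step 1: choice of $\alpha$.** If $\varepsilon\le t$, take $\alpha_a=f(\hat p)$ for all $a$. Then $\alpha_a^2\le1$, and (13) gives $|f(p)-f(\hat p)|\le3L(\varepsilon)\omega(p)$.

Now let $\varepsilon>t$ and $r_0=4J(\varepsilon)$. By (11) and (13), every finitely supported $\Pi$ satisfies
$$|\mathbb Ef(\Pi)-f(\mathbb E\Pi)|\le r_0\,\mathbb E\omega(\Pi).$$
Apply Lemma 1 on $\Delta\times\{\pm1\}$, with $v(p,s)=sp$ and $g(p,s)=sf(p)-r_0\omega(p)$. If $\sum_it_is_ip_i=0$, the positive and negative parts have equal mass and equal barycenter. Applying the last display to each part verifies the hypothesis of the lemma. We obtain $\alpha$ with
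$$|\langle\alpha,p\rangle-f(p)|\le r_0\,\omega(p)\quad\text{for all }p.$$

To bound its second moment, put $\bar\alpha_a=\alpha_a-\langle\alpha,\hat p\rangle$ and $G=L(\varepsilon)+3r_0$. Whenever $h(p,\hat p)\le\varepsilon$, we have $|\langle\bar\alpha,p\rangle|\le G$. We use two test points.

- Taking $p=(1-\varepsilon^2/2)\hat p+(\varepsilon^2/2)e_a$ gives $|\bar\alpha_a|\le2G/\varepsilon^2$.
- If $\|\bar\alpha\|_{\hat p}>0$, take $p_a=\hat p_a(1+s\bar\alpha_a)$ with $s=\min\{\varepsilon/\|\bar\alpha\|_{\hat p},\ \varepsilon^2/(2G)\}$. This is a probability vector with $h^2(p,\hat p)\le s^2\|\bar\alpha\|_{\hat p}^2\le\varepsilon^2$. Hence $s\|\bar\alpha\|^2_{\hat p}\le G$, which gives $\|\bar\alpha\|_{\hat p}^2\le2G^2/\varepsilon^2$.

Since $p_a\le2\hat p_a+2(\sqrt{p_a}-\sqrt{\hat p_a})^2$, every $p$ satisfies
$$\|\bar\alpha\|_p^2\le8(G/\varepsilon)^2\omega(p).$$
By (13) and $\varepsilon>t$, we have $G/\varepsilon\le\sqrt n\,(3L(t)+12J(\varepsilon))$. Also $|\langle\alpha,\hat p\rangle|\le1+r_0\lesssim\sqrt n\,\Psi$. Therefore $\|\alpha\|_p^2\lesssim n\Psi^2\omega(p)$.

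**Step 2: choice of $\beta$.** If $\eta\le t$, take $\beta=0$. By (13), $|\sum_aq_a(p)d_a|\le S(\eta)(1+\|d\|_p^2/\eta^2)$.

Now let $\eta>t$ and $r_1=4X(\varepsilon,\eta)$. Apply Lemma 1 on $\Delta\times[-1,1]^K$, with
$$v(p,d)=(p_ad_a)_a,\qquad g(p,d)=\sum_aq_a(p)d_a-r_1\big(\omega(p)+\|d\|_p^2/\eta^2\big).$$
Its hypothesis follows from (11), (13) and the definition of $X$. Using both $d$ and $-d$, we obtain $\beta^0$ with
$$\Big|\sum_a\big(p_a\beta_a^0-q_a(p)\big)d_a\Big|\le r_1\big(\omega(p)+\|d\|_p^2/\eta^2\big).$$
Consequently, whenever $\|d\|_p^2\le t^2\omega(p)$,
$$\sum_ap_a\beta^0_ad_a\le S(t)\sqrt{\omega(p)}+2r_1\omega(p)\le8\Psi\,\omega(p). \tag{14}$$

Let $T=8n\Psi$, let $\beta$ be $\beta^0$ clipped to $[-T,T]$, and put $d=\beta/T$. Then $\sum_ap_a\beta_a^0d_a\ge T\|d\|_p^2$.

Suppose that $\|d\|_p>t\sqrt{\omega(p)}$. Rescale $d$ to have norm $t\sqrt{\omega(p)}$ and apply (14). This gives $T\|d\|_p\,t\sqrt{\omega(p)}\le Tt^2\omega(p)$, a contradiction. So $\|d\|^2_p\le t^2\omega(p)$, and (14) applies to $d$ itself. It follows that
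$$\|\beta\|_p^2\le64\,n\Psi^2\omega(p),\qquad\sum_ap_a|\beta_a^0-\beta_a|\le\sum_ap_a\beta^0_ad_a\le8\Psi\,\omega(p).$$
The second inequality shows that clipping preserves the middle constraint of (5), up to a constant.

**Step 3: the estimator.** The set of $(\hat p,\hat Q,\alpha,\beta)$ satisfying (5) is closed and has nonempty sections. A Borel set with $\sigma$-compact sections has a Borel uniformization (Kechris 1995, Theorem 18.18), so $\alpha$ and $\beta$ can be chosen measurably.

Given $W$, the bias of a summand in (6) is
$$\big\{\langle\alpha,\pi\rangle-f(\pi)\big\}+\sum_a\big(\pi_a\beta_a-q_a(\pi)\big)(Q_a-\hat Q_a).$$
By (2), $\mathbb E\,\omega(\pi(W))\le2$. The total bias is thus at most $2r+3r$. The second moment of a summand is at most $4nr^2$, so the variance of $\hat\mu$ is at most $4r^2$. ∎

## A3 – Theorem 1: lower bound

It suffices to bound $\mathfrak M_q$ below by each term of (4).

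**Two-point terms.** Suppose that two members of $\mathcal P$ have one-observation squared Hellinger distance at most $1/n$. Their $n$-fold products have affinity at least $(1-\frac1{2n})^n\ge\frac12$, and hence overlap at least $\frac18$. Every estimator then has risk at least $1/16$ of the difference between their values of $\mu_q$, under one of the two. We also use $h^2(\mathrm{Ber}(\frac12),\mathrm{Ber}(\frac{1+x}2))\le x^2$.

- For $n^{-1/2}$, let $\pi=\hat\pi$ and $Y^a=\hat Q_a(W)=\mathbb I(W\le\frac12)$. Let $\mathbb P(W\le\frac12)$ equal $\frac12$ or $\frac12(1+n^{-1/2})$.
- For $L$, let $h(p,p')\le\varepsilon\wedge n^{-1/2}$ and $\hat\pi\equiv p$. Compare $\pi\equiv p$ with $\pi\equiv p'$, using $Y^a=\hat Q_a=\mathbb I(a\in B)$. The best $B$ gives separation $\frac12|q(p)-q(p')|_1$.
- For $S$, let $\|d\|_p\le\eta\wedge n^{-1/2}$, $\pi=\hat\pi\equiv p$ and $\hat Q\equiv\frac12$. Compare Bernoulli outcomes with means $\frac12$ and $\frac12(1+d_a)$. The separation is $\frac12\sum_aq_a(p)d_a$.

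**Mixture terms.** Take $(\Pi,D)$ admissible for $X(\varepsilon/2,\eta/2)$. By (13), halving the budgets loses at most a factor of four. Let $W$ be uniform, $\hat\pi\equiv\mathbb E\Pi$ and $\hat Q\equiv\frac12$, with Bernoulli outcomes. Under the null distribution, $\pi=\hat\pi$ and $Q=\hat Q$.

For the alternative, divide $[0,1]$ into $N$ equal cells. In cell $j$, set $\pi=\Pi_j$ and $Q_a=\frac12(1+D_{j,a})$, where the $(\Pi_j,D_j)$ are i.i.d. copies of $(\Pi,D)$. Let $N\to\infty$ with $n$ fixed. By the law of large numbers, the alternative belongs to $\mathcal P$ with probability tending to one. Its value of $\mu_q$ converges in probability to $\frac12+\frac12\mathbb E\sum_aq_a(\Pi)D_a$.

With probability tending to one, the $n$ covariates fall in distinct cells. On that event the mixture law of the data equals the null law, because $\mathbb E[\Pi_aD_a]=0$. The two laws of the data therefore merge in total variation. Restricting without loss to estimators in $[0,1]$, the risk is at least half the limiting separation. Hence $\mathfrak M_q\gtrsim X(\varepsilon,\eta)$.

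For $J$, use the same cells with $Y^a=\hat Q_a=\mathbb I(a\in B)$. The limiting separation is $|\mathbb Eq_B(\Pi)-q_B(\mathbb E\Pi)|$. For the best $B$ this equals $\frac12|\mathbb Eq(\Pi)-q(\mathbb E\Pi)|_1$. ∎

## A4 – The cost of moving mass to rare arms

**Lemma 2.** *Let $R\ge1$ and $\kappa\in(0,1]$. Suppose that some $p$ and $B$ satisfy $p_B\le1/R$ and $q_B(p)-p_B\ge\kappa$. Then $\mathfrak M_q\gtrsim\kappa^{3/2}\Phi_R$.*

*Proof.* Put $t_0=p_B<1$. If $t_0=0$, then $S(t)\ge\kappa$ for every $t$, and we are done because $\Phi_R\le3$. Otherwise we may take $R=1/t_0$, since $\Phi_R$ is nondecreasing in $R$. Write $\psi=\psi_R$, and define
$$p^x=x\,p(\cdot\mid B)+(1-x)\,p(\cdot\mid B^c),\qquad f(x)=q_B(p^x).$$
If $f(0)\ge\kappa/4$, then $S\ge\kappa/4$ and we are again done. Assume $f(0)<\kappa/4$, and let $t_1=1\wedge(2t_0/\kappa)$.

*Modulus $S$.* Taking $d=\psi(t)\mathbf 1_B$ at $p$ gives $S(t)\ge\kappa\psi(t)$.

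*Modulus $L$.* We have $h^2(p^0,p)\le2t_0$ and $f(t_0)-f(0)\ge3\kappa/4$. By (13), $L(t)\gtrsim\kappa\psi(t)$.

*Modulus $J$.* Let $\Pi=p^{t_1}$ with probability $t_0/t_1$, and $\Pi=p^0$ otherwise. Then $\mathbb E\Pi=p$, and (11) gives $\mathbb Eh^2(\Pi,p)\le8t_0$. Moreover,
$$f(t_0)-\mathbb Eq_B(\Pi)\ge\kappa+t_0-\max(t_0,\kappa/2)-\kappa/4\ge\kappa/4 .$$
By (13), $J(\varepsilon)\gtrsim\kappa\psi(\varepsilon)^2$.

*Modulus $X$.* Let $m(x)=f(x)/x$. Then
$$m(t_0)-m(t_1)\ge1+\frac\kappa{t_0}-\max\Big(1,\frac\kappa{2t_0}\Big)\ge\frac\kappa{2t_0}.$$
The arc $x\mapsto\sqrt{p^x}$ on $[t_0,t_1]$ has length at most $\arcsin\sqrt{t_1}\le3\sqrt{t_0/\kappa}$. Cut it into $N\le4\kappa^{-1/2}/\psi(\varepsilon)$ pieces of length at most $\varepsilon$. Some piece $[x,x']$ has $m(x)-m(x')\ge\kappa/(2t_0N)$.

Let $(\Pi,D)$ take the following two values with equal probability:
$$\big(p^x,\ \psi(\eta)\tfrac{t_0}{x}\mathbf 1_B\big),\qquad\big(p^{x'},\ -\psi(\eta)\tfrac{t_0}{x'}\mathbf 1_B\big).$$
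Then $\mathbb E[\Pi_aD_a]=0$ and $\mathbb E\|D\|_\Pi^2\le\psi(\eta)^2t_0\le\eta^2$. By convexity, $h(\Pi,\mathbb E\Pi)\le\varepsilon$. Hence
$$X(\varepsilon,\eta)\ge\tfrac12\psi(\eta)\,t_0\big(m(x)-m(x')\big)\ge\tfrac1{16}\kappa^{3/2}\psi(\varepsilon)\psi(\eta).$$

Theorem 1 completes the proof. ∎

## A5 – Theorem 2

Constants in this section may depend on $q$ and $K$. Item 3 clearly implies item 1.

Assume item 1. If $p_a=0$, then $S(t)\ge q_a(p)$ for every $t$, so Theorem 1 forces $q_a(p)=0$. It also gives $J(n^{-1/4})\lesssim n^{-1/2}$. Monotonicity of $J$ then yields item 2.

Assume item 2. By (11) and $J\le2$, all $\Pi$ and $\hat p$ satisfy
$$|\mathbb Eq(\Pi)-q(\mathbb E\Pi)|_1\lesssim\mathbb Eh^2(\Pi,\hat p). \tag{15}$$

**Bounds on $L$ and $S$.** If $\mathrm{TV}(p,p')=t$, write $p=(1-t)z+tx$ and $p'=(1-t)z+tx'$ with $z,x,x'\in\Delta$. Applying (15) to both mixtures, with $\hat p=z$, gives $|q(p)-q(p')|_1\lesssim t$. So $q$ is Lipschitz. Since it is support-preserving, $q_a(p)\lesssim p_a$. Hence $L(t)+S(t)\lesssim t$.

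**Bound on $X$.** Fix $a$. Extend $q_a$ to $\mathbb R_+^K$ by $F(x)=|x|_1\,q_a(x/|x|_1)$ and $F(0)=0$, and extend $h$ by its defining formula. The function $F$ is Lipschitz.

For $0<|x|_1\le|x'|_1$, apply (15) to the mixture of $x/|x|_1$ and $x'/|x'|_1$ with weights proportional to their masses. Take $\hat p=x'/|x'|_1$. Together with (12), this gives
$$|F(x)+F(x')-F(x+x')|\lesssim h^2(x,x'). \tag{16}$$
The bound is trivial if either vector is zero.

Write $p=(s,y)$ and $p'=(s',y')$, where the first entry is coordinate $a$, and suppose $h=h(p,p')>0$. Let $G(z)=F(z,y)-F(z,y')$, so that $G(0)=0$. The pairs $\{(z,y),(z',y')\}$ and $\{(z',y),(z,y')\}$ have the same sum. Thus (16) gives
$$|G(z)-G(z')|\lesssim(\sqrt z-\sqrt{z'})^2+h^2.$$
Cutting $[0,\sqrt s]$ into $\lceil\sqrt s/h\rceil$ equal pieces yields $|G(s)|\lesssim\sqrt s\,h+h^2$.

Let $\beta_a=q_a(p')/p'_a$, with $\beta_a=0$ if $p_a'=0$. These weights are bounded. Using the Lipschitz property and $|s-s'|\le h(2\sqrt s+h)$, we obtain
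$$|q_a(p)-p_a\beta_a|\le|G(s)|+|F(s,y')-F(s',y')|+|s-s'|\beta_a\lesssim\sqrt{p_a}\,h+h^2 .$$

Now take $p'=\mathbb E\Pi$. Since $\mathbb E[\Pi_aD_a]=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_aq_a(\Pi)D_a=\mathbb E\sum_a\big(q_a(\Pi)-\Pi_a\beta_a\big)D_a\lesssim\varepsilon\eta+\varepsilon^2.$$
Theorem 1 now gives item 3.

If $q$ is not the identity, Lemma 2 applies with $R=1$ and some $\kappa>0$. Since $\Phi_1\asymp n^{-1/2}+\varepsilon^2+\varepsilon\eta$, the bound is sharp. Finally, if $q$ is twice continuously differentiable, Taylor's theorem gives $J(\varepsilon)\lesssim\varepsilon^2$. ∎

## A6 – Theorems 3 and 4

**A sufficient condition.** Let $R\ge1$, $\psi=\psi_R$ and $h=h(p,p')$. Suppose that for each $p'$ there are a vector $\beta(p')$ and an affine map $T_{p'}$ with $T_{p'}(p')=q(p')$, such that for all $p$ and $d$,

$$
\begin{aligned}
&\text{(a)}\ \ |q(p)-q(p')|_1\lesssim\sqrt R\,h, &&\text{(b)}\ \ \textstyle\sum_aq_a(p)|d_a|\lesssim\psi(\|d\|_p),\\
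&\text{(c)}\ \ |q(p)-T_{p'}(p)|_1\lesssim Rh^2, &&\text{(d)}\ \ \textstyle\sum_a|q_a(p)-p_a\beta_a(p')||d_a|\lesssim\sqrt R\,h\,\psi(\|d\|_p)+Rh^2.
\end{aligned}
$$

Since $L$ and $J$ are at most 2, conditions (a)–(c) give $L(t)+S(t)\lesssim\psi(t)$ and $J(\varepsilon)\lesssim\psi(\varepsilon)^2$. If $\sqrt R\varepsilon\le1$, condition (d) with $p'=\mathbb E\Pi$ gives $X\lesssim\psi(\varepsilon)\psi(\eta)+\psi(\varepsilon)^2$. Otherwise (b) gives $X\lesssim\psi(\eta)$. In both cases Theorem 1 yields $\mathfrak M_q\lesssim\Phi_R$.

**Verification for $q^R$.** Write $q^R=g+up$, where $g_a=p_aw_a$. Then $0\le g_a\le\nu_a\wedge Rp_a$ and $\sum_ag_a=1-u$. Arms with $\nu_a=0$ have $g_a=0$. For any other arm, let $x=p_a$, $x'=p'_a$ and $\xi_a=|\sqrt x-\sqrt{x'}|$.

(a) As a function of $\sqrt x$, the quantity $\sqrt{g_a}$ has derivative $\sqrt R\,\{\nu_a/(\nu_a+Rx)\}^{3/2}\le\sqrt R$. By Cauchy–Schwarz, both $|g(p)-g(p')|_1$ and $|u(p)-u(p')|$ are at most $2\sqrt R\,h$.

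(b) We have $\sum_ag_a|d_a|\le(\sum_ag_ad_a^2)^{1/2}\le\psi(\|d\|_p)$. Also $u\sum_ap_a|d_a|\le\|d\|_p\le\psi(\|d\|_p)$.

(c) Let $T_{p'}$ be the tangent map. The Taylor remainder of $g_a$ has absolute value
$$\frac{R^2\nu_a^2(x-x')^2}{(\nu_a+Rx)(\nu_a+Rx')^2}\le4R\,\xi_a^2,$$
because $(x-x')^2\le2\xi_a^2(x+x')$. So the remainders of $g$ and of $u$ are at most $4Rh^2$. The remainder of $up$ equals the remainder of $u$ times $p'$, plus $(u(p)-u(p'))(p-p')$. Its norm is $\lesssim Rh^2$.

(d) Take $\beta_a=w_a(p')+u(p')$. Use $|x-x'|\le\xi_a(2\sqrt{x'}+\xi_a)$, $\nu_a+Rx'\ge2\sqrt{R\nu_ax'}$ and $g_a\le\nu_a$ to obtain
$$x\,|w_a(p)-w_a(p')|=g_a(p)\frac{R|x-x'|}{\nu_a+Rx'}\le\xi_a\sqrt{Rg_a(p)}+R\xi_a^2 .$$
Multiply by $|d_a|$, sum over $a$, and apply Cauchy–Schwarz as in (b). The remaining term is at most $|u(p)-u(p')|\,\|d\|_p\le2\sqrt R\,h\,\psi(\|d\|_p)$.

**Proof of Theorem 3.** The upper bound has just been shown. For the lower bound, let $B$ omit one arm of smallest target mass, so that $\nu_B\ge\frac12$. Let $p$ equal $\nu(\cdot\mid B)/R$ on $B$, with the remaining mass on the omitted arm. Then $g_a\ge\nu_a/2$ on $B$. For $R\ge8$ this gives $q^R_B(p)-p_B\ge\frac14-\frac18$, and Lemma 2 applies.

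Since $\partial g_a/\partial p_a=w_a^2/R$, expression (9) is the summand of (6) with $\alpha_a=\langle T_{\hat p}(e_a),\hat Q\rangle$ and $\beta=\beta(\hat p)$. By (c) and (d), its bias is $\lesssim R\varepsilon^2+\sqrt R\,\varepsilon\,\psi(\eta)$.

The absolute value of (9) is at most $2w_A(\hat p)+3$. We have $w_a\le R$ and $\sum_a\hat p_aw_a(\hat p)^2\le R$. Its second moment is therefore $\lesssim R+R^2\varepsilon^2\lesssim R$. Under the stated restrictions, the root mean squared error is $\lesssim\Phi_R$. ∎

**Proof of Theorem 4.** Let $\mathcal B$ be the set of pairs $(p,B)$ with $q_B(p)-p_B\ge\kappa/4$.

If $\mathcal B$ is empty, then $\mathrm{TV}(q(p),p)<\kappa/4$ for all $p$. Take $R=0$. The sample mean of $Y$ gives $\mathfrak M_{q^0}\le n^{-1/2}\lesssim\mathfrak M_q$.

Otherwise let $t_*=\inf_{\mathcal B}p_B$. If $t_*=0$, Lemma 2 applies with $R$ arbitrarily large, so $\mathfrak M_q\gtrsim\kappa^{3/2}$. Take $R=\infty$. This policy is at distance zero from $\nu$ and has risk at most one.

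If $t_*>0$, take $R=8/(\kappa^2t_*)$. Given $p$ and $\nu$, let $B=\{a:Rp_a\le2\nu_a/\kappa\}$. Then $p_B\le\kappa t_*/4<t_*$, so $(p,B)\notin\mathcal B$. Hence $q_B(p)<p_B+\kappa/4\le\kappa/2$, and
$$\mathrm{TV}(q(p),\nu)\ge\nu_B-\kappa/2 .$$
On the other hand, $q^R_a\ge g_a$ and $g_a\le\nu_a$ give
$$\mathrm{TV}(q^R(p),\nu)\le u(p)\le\nu_B+\kappa/2 .$$
This proves the first claim.

For the second, Lemma 2 applies with $R_0=1\vee(2t_*)^{-1}$, and $R/R_0\le16/\kappa^2$. Since $\Phi_{kR_0}\le k\Phi_{R_0}$ for $k\ge1$,
$$\mathfrak M_{q^R}\lesssim\Phi_R\lesssim\kappa^{-2}\Phi_{R_0}\lesssim\kappa^{-7/2}\,\mathfrak M_q. \qquad∎$$

## A7 – Theorem 5

**Item 1.** Rescale $r$ so that $1\le r_a\le R$. Put $m=\langle r,p\rangle$ and $m'=\langle r,p'\rangle$. We check conditions (a)–(d) of A6.

Applying (12) to the vectors $(\sqrt{r_ap_a})_a$ and $(\sqrt{r_ap'_a})_a$ gives (a). The bound $q_a\le Rp_a$ gives (b). Also $|\sqrt m-\sqrt{m'}|\le\sqrt R\,h$, so
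$$|1-m/m'|\le2\sqrt R\,h+Rh^2.$$
The map $T_{p'}(p)=q(p')+(m/m')(q(p)-q(p'))$ is affine in $p$. With $\beta_a=r_a/m'$,
$$q(p)-T_{p'}(p)=(1-m/m')\big(q(p)-q(p')\big),\qquad q_a(p)-p_a\beta_a=(1-m/m')\,q_a(p).$$
These identities, together with (a), (b) and $|q(p)-q(p')|_1\le2$, give (c) and (d).

For the lower bound, put mass $1/(R+1)$ on an arm with the largest $r_a$, and the rest on an arm with the smallest. The policy gives the first arm mass $\frac12$. Lemma 2 applies with $\kappa=\frac16$.

**Items 2 and 3.** Let $\vartheta_i=\lambda_i/(1+\lambda_i)$. Consider the scaling equations of unbalanced transport (Chizat et al. 2018):
$$f_a=-\vartheta_1\log\sum_b\nu_be^{g_b-\delta c(a,b)},\qquad g_b=-\vartheta_2\log\sum_ap_ae^{f_a-\delta c(a,b)}.$$
For every $p\in\Delta$, the right side has Jacobian in $(f,g)$ of sup-operator norm at most $\vartheta_1\vee\vartheta_2<1$. So there is a unique solution. By the implicit function theorem, it is smooth in $p$ up to and including the boundary of $\Delta$.

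Let $\gamma(a,b)\propto p_a\nu_be^{f_a+g_b-\delta c(a,b)}$. Up to additive constants, $\lambda_1\log(\gamma_1/p)=-f$ and $\lambda_2\log(\gamma_2/\nu)=-g$. Thus $\gamma$ satisfies the first-order condition of the strictly convex problem (10) on the support of $p\otimes\nu$, and is its minimizer.

The marginal $\gamma_1$ is smooth and support-preserving, which proves item 3. For item 2, choose $a\ne b$ with $\nu_b>0$. At $p=e_a$, both $\gamma_2$ and the pushforward give arm $b$ positive mass. That mass is a lower bound on $S(t)$ for every $t$.

**Item 4: the limit.** The diagonal coupling with marginal $p$ has a finite objective that does not depend on $\delta$. All terms of (10) are nonnegative. So every limit point of the minimizers is diagonal and, by lower semicontinuity, minimizes
$$\sum_aq_a\log\frac{q_a}{p_a\nu_a}+\lambda_1\mathrm{KL}(q\mid p)+\lambda_2\mathrm{KL}(q\mid\nu).$$
The unique minimizer is the stated policy. From now on, constants may depend on $K,\nu,\lambda_1,\lambda_2$.

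**Item 4: upper bounds.** Let $v_a=\nu_a^{\theta'}$, $y_a=p_a^\theta$ and $\zeta=2\theta\wedge1$. Then $q_a=v_ay_a/Z$ with $Z=\langle v,y\rangle$. This is a smooth function of $y$ on the convex set $\{y\in[0,1]^K:\sum_ay_a\ge1\}$. We have $|y-y'|_1\lesssim h^\zeta$ and $p_a^\theta|d_a|\le\|d\|_p^\zeta$. Hence $L(t)+S(t)\lesssim t^\zeta$.

Let $p'=\mathbb E\Pi$, and call arm $a$ *rare* if $p'_a\le\varepsilon^2$. For a rare arm, $0\le\mathbb E\Pi_a^\theta\le(p_a')^\theta\le\varepsilon^{2\theta}$. For any other arm, put $z=\sqrt{p_a/p'_a}$ and $\xi=|\sqrt{p_a}-\sqrt{p_a'}|$. The inequality $|z^{2\theta}-1-\theta(z^2-1)|\lesssim(z-1)^2$ gives
$$|\mathbb E\Pi_a^\theta-(p'_a)^\theta|\lesssim(p'_a)^{\theta-1}\,\mathbb E\xi^2\le\varepsilon^{2\theta}.$$
A second-order expansion of $q$ in $y$ now yields $J(\varepsilon)\lesssim\varepsilon^{2\theta}+\varepsilon^{2\zeta}\lesssim\varepsilon^{2\theta}$.

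In $X$, rare arms contribute $\lesssim\varepsilon^{2\theta}$. For the other arms, subtract $\Pi_a\beta_aD_a$, which has mean zero, with $\beta_a=q_a(p')/p_a'$. Then
$$|q_a(p)-p_a\beta_a|\lesssim(p_a')^\theta\,|z^{2\theta}-z^2|+p_a^\theta h^\zeta .$$
There are two cases.

- If $\theta\le\frac12$, use $|z^{2\theta}-z^2|\lesssim|z-1|+(z-1)^2$. The first term is $\lesssim\varepsilon^{2\theta-1}\xi+\varepsilon^{2\theta-2}\xi^2$. Both terms have expectation $\lesssim\varepsilon^{2\theta}$.
- If $\theta>\frac12$, use $|z^{2\theta}-z^2|\lesssim z^{2\theta-1}|z-1|+(z-1)^2$. After multiplication by $|d_a|$, the two terms are together $\lesssim\xi\|d\|_p^{2\theta-1}+\varepsilon^{2\theta-2}\xi^2+h\|d\|_p$. The expectation is $\lesssim\varepsilon\eta^{2\theta-1}+\varepsilon^{2\theta}$.

**Item 4: lower bounds.** Let $p^x=xe_1+(1-x)e_2$ and $f(x)=q_1(p^x)$. Then $f(x)=x^\theta k(x)$, where $k(x)\to v_1/v_2$ and $xk'(x)\to0$ as $x\to0$. So there is a constant $b\in(0,\frac14]$ such that, on $(0,4b^2]$,
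$$f(x)\gtrsim x^\theta,\qquad f(x)-\tfrac12f(2x)\gtrsim x^\theta,\qquad-\big(f(x)/x\big)'\gtrsim x^{\theta-2}.$$

Taking $d=e_1$ at $x=b^2t^2$ gives $S(t)\gtrsim t^{2\theta}$ for $t\le1$. Taking $\Pi$ uniform on $\{p^0,p^{2x}\}$ with $x=b^2\varepsilon^2$ gives $J(\varepsilon)\gtrsim\varepsilon^{2\theta}$.

Finally, let $\theta>\frac12$. If $\eta<\varepsilon$, the term $\varepsilon\eta^{2\theta-1}$ is dominated by $\varepsilon^{2\theta}$. If $\eta\ge\varepsilon$, put $x=b^2\eta^2$ and $x'=b^2(\eta+\varepsilon)^2$. Let $(\Pi,D)$ be uniform on $(p^x,e_1)$ and $(p^{x'},-(x/x')e_1)$. This pair is admissible, since $h(p^x,p^{x'})\le2b\varepsilon$, $\mathbb E\|D\|^2_\Pi\le x$ and $\mathbb E[\Pi_1D_1]=0$. Therefore
$$X(\varepsilon,\eta)\ge\frac x2\Big(\frac{f(x)}x-\frac{f(x')}{x'}\Big)\gtrsim x^{\theta-1}(x'-x)\gtrsim\varepsilon\eta^{2\theta-1}.$$

Substituting these bounds into Theorem 1 proves item 4. ∎
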